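\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde O}
\newcommand{\gap}{\operatorname{gap}}

\begin{document}
\title{High-Accuracy Smallest Enclosing Balls in Nearly Linear Time under Gaussian Noise of Size $n^{-2/3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the smallest enclosing ball (SEB) of $m$ balls in $\R^n$ after a small random perturbation. Take any instance whose optimal radius is $1$ and whose balls have radius at most $1/2$; points are allowed. Add independent Gaussian noise of standard deviation $\sigma\ge 1/n$ either to the radii or to the coordinates of the centers. Assume that $\sigma\ln^3(2m/\sigma)$, and in the second case also $\sigma\sqrt n$, is below a small constant. We give a randomized algorithm that, with probability $0.99$, finds the optimal center to accuracy $\epsilon$ and the exact set of touching balls in $\tO(mn+\sigma^{-5/2})$ operations, with polylogarithmic dependence on $1/\epsilon$. The cost is $\tO(mn)$ for every $m$ when $\sigma\ge n^{-2/3}$, and for every $m\ge n$ when $\sigma\ge n^{-4/5}$. The proof rests on two dimension-free properties of the perturbed problem. Only $\tO(1/\sigma)$ balls are nearly active at any nearly optimal point, and the dual problem has quadratic growth with a constant of order $\sigma$, up to a logarithm.
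\end{abstract}

\section{Introduction}
Given balls with centers $c_i\in\R^n$ and radii $r_i$, $i=1,\dots,m$, the SEB problem is
\begin{equation}\label{seb}
\min_{x\in\R^n} f(x),\qquad f(x)=\max_i f_i(x),\qquad f_i(x)=\|x-c_i\|+r_i .
\end{equation}
It has a unique solution $x^*$ \cite{ZTS}. We write $R^*=f(x^*)$ and say that ball $i$ \emph{touches} if $f_i(x^*)=R^*$. Applications in clustering and support vector machines lead to instances in which both $m$ and $n$ are large.

Zhou, Toh and Sun \cite{ZTS} replaced $f$ by its log-exponential aggregation function. Liu, Diao, Ye and Liu \cite{LDYL} observed that most weights in this function become negligible, and dropped the corresponding balls from the gradient and the Hessian. Their Newton-CG method is fast on pseudo-random data, and they proved that it converges. They did not bound the number of balls kept or the running time. Their work raises a natural question. Does approximate sparsity make a high-accuracy solution about as cheap as reading the $mn$ input numbers?

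Existing bounds do not settle this. Combinatorial methods \cite{Cl95,FG} are exact, but their bounds are superpolynomial in $n$. First-order methods \cite{BC,CHW,ALY,CJJS,KOS} depend polynomially on $1/\epsilon$. For points, the bound of Carmon, Jambulapati, Jin and Sidford \cite{CJJS} is $\tO(mn+n/\epsilon+mn^{2/3}\epsilon^{-1/3})$, which is nearly linear only for $\epsilon\ge1/\min\{m,n\}$. Interior point methods solve linear programs in time $\tO(mn+\min\{m,n\}^{2.5})$ \cite{BLSS,B21} or in matrix multiplication time \cite{CLS,LPMM}. Even if these bounds are granted for \eqref{seb}, they are superlinear when $m$ and $n$ are comparable. A recent large-scale implementation is described in \cite{LY}.

Sparsity can fail in the worst case, since all the balls may touch. We therefore use smoothed analysis \cite{ST}. The smoothed bounds known to us for iterative methods in linear programming and games \cite{BD,DST,AS} allow a number of iterations polynomial in the dimensions, so they do not give nearly linear time.

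Our setting is the following. Start from an arbitrary instance $(\bar c_i,\bar r_i)$ with optimal center $\bar x$, optimal radius $1$, and $0\le\bar r_i\le1/2$. The input is produced in one of two ways, with independent noise for different balls.
\begin{itemize}
\item \emph{Model R:} $c_i=\bar c_i$ and $r_i=\bar r_i+\xi_i$, where $\xi_i\sim N(0,\sigma^2)$.
\item \emph{Model C:} $r_i=\bar r_i$ and $c_i=\bar c_i+\zeta_i$, where $\zeta_i\sim N(0,\sigma^2I_n)$.
\end{itemize}
Slightly negative radii do no harm, because adding a constant to all radii does not move $x^*$. We fix a failure probability $\delta$ and assume, for a small absolute constant $c_0$, that
\begin{equation}\label{small}
\sigma\le\delta\le\tfrac12,\qquad \sigma\ln^3(2m/\sigma)\le c_0,\qquad\text{and, in Model C, }\ \sigma\sqrt n\le c_0 .
\end{equation}

The main result, Theorem \ref{main}, is that under these assumptions the center can be found to accuracy $\epsilon$, together with the exact set of touching balls, with probability $1-\delta$ in
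\begin{equation}\label{bound}
\tO\Big(mn+\frac m\sigma+\frac{k^2}{\sqrt{\delta\sigma}}\Big)\ \text{ operations},\qquad k=\min\{m,1/\sigma\}.
\end{equation}
Here $\tO$ hides powers of $\ln(mn/(\sigma\epsilon))$. For constant $\delta$ and $\sigma\ge n^{-2/3}$, this is $\tO(mn)$ for every $m$ allowed by \eqref{small}. Thus it is enough to move each center by a fraction $n^{-1/6}$ of the optimal radius. For $m\ge n$, a fraction $n^{-3/10}$ is enough. Fast matrix multiplication is not used.

The obvious approach is to solve approximately and then discard the balls that are certainly inactive. An error $\epsilon$ in the radius locates the center only to within $\sqrt\epsilon$, so this approach needs $\epsilon\approx\sigma^2$. The bound of \cite{CJJS} is then nearly linear only for $\sigma\ge\min\{m,n\}^{-1/2}$, which in Model C means noise as long as the radius. We instead keep the smoothing parameter near $\sigma$, let the truncated set move with the iterate, and obtain linear convergence from a growth bound for the dual problem.

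Several ingredients come from earlier work. The outer iteration combines Dinkelbach's method \cite{Din}, the method of multipliers \cite{Roc} and the iterative Hessian sketch \cite{PW}. Lemmas \ref{track} and \ref{coarse} are simplified forms of the method of \cite{CJJS}, which builds on \cite{CHW,Cut}. Lemma \ref{fine} uses an accelerated proximal point scheme \cite{Gul} in the form given in \cite{CJJS}. Lemma \ref{abp} is a Gaussian version of the Alexandrov--Bakelman--Pucci argument \cite{CC}. Its constant also appears in \cite{ALST}, as a bound on an averaged Hessian. The contribution of this paper is the pair of structural bounds, Lemmas \ref{growth} and \ref{sparse}, and an algorithm that turns them into \eqref{bound}.

Section \ref{s2} reviews the dual problem and two known tools. Section \ref{s3} presents the algorithm and Section \ref{s4} analyzes it. Section \ref{s5} returns to the truncation rule of \cite{LDYL}, and Section \ref{s6} concludes.

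\section{Review of the Dual Problem and Basic Tools}\label{s2}
We count real arithmetic operations, comparisons, evaluations of $\sqrt{\cdot}$, $\exp$ and $\ln$, and uniform random numbers. The algorithm is given $\sigma$, $\delta$ and $\epsilon\in(0,1)$. Put
\[
\ell=\ln(2m/\sigma),\qquad s=\sigma\sqrt\ell,\qquad \mu=\sigma/\sqrt\ell,\qquad \rho=\delta\mu/15,
\]
\[
\Lambda=C\ln\big(mn/(\sigma\epsilon)\big),\qquad K=\min\{m,\lceil C\Lambda^3/\sigma\rceil\}.
\]
The letters $c$ and $C$ denote small and large absolute constants, and $X\lesssim Y$ means $X\le CY$. An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most a suitably large power of $\sigma\epsilon/(mn)$. The unit simplex in $\R^m$ is $\Sigma$. A vector is \emph{sparse} if it has at most $K$ nonzero entries. Entrywise products and quotients are written $u\circ v$ and $u/v$.

Both models reduce to one random number per ball:
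\begin{equation}\label{one}
c_i=c_i^0+\xi_ie_i,\qquad r_i=r_i^0+\chi\xi_i,\qquad r_i^0=\bar r_i .
\end{equation}
In Model R take $c_i^0=\bar c_i$, $e_i=0$ and $\chi=1$. In Model C take $\chi=0$, let $e_i$ be the unit vector along $\bar c_i-\bar x$ (any unit vector if $\bar c_i=\bar x$), and let $\xi_i=\zeta_i^Te_i$. In both cases $\xi\sim N(0,\sigma^2I_m)$ is independent of the \emph{reference instance} $(c_i^0,r_i^0)$. We denote its optimal center and radius by $x^0$ and $R^0$. In Model C, ball $i$ is \emph{inner} if $\|\bar c_i-\bar x\|<1/4$. All other balls, including every ball in Model R, are \emph{outer}.

\begin{lemma}\label{basic}
The following hold with probability at least $1-\delta/5$.
\begin{enumerate}
\item[(i)] $\|\xi\|_\infty\le3s$, $|R^*-R^0|\le3s$ and $\|x^*-x^0\|^2\lesssim s$.
\item[(ii)] $R^0,R^*\in[0.99,1.01]$. For $R\in[0.9,1.01]$, both $R-r_i$ and $R-r_i^0$ lie in $[0.39,1.02]$.
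\item[(iii)] In Model C, an outer ball has $(c_i-x^*)^Te_i\ge0.2$, and an inner ball has $\|c_i-x^*\|\le0.29$ and $R^*-r_i\ge0.49$. The same bounds hold for the reference instance.
\end{enumerate}
\end{lemma}
\begin{proof}
Except with probability $3me^{-4.5\ell}\le\delta/5$, we have $|\xi_i|\le3s$ and, in Model C, $\|\zeta_i\|\le\sigma\sqrt n+3s$ for all $i$. By \eqref{small}, the objectives of the actual and reference instances are then uniformly within $10^{-4}$ of the unperturbed one. They are within $3s$ of each other.

For nonnegative radii we have the standard inequality \cite{BC}
\begin{equation}\label{pg}
f(x)^2\ge (R^*)^2+\|x-x^*\|^2 .
\end{equation}
Applied to the reference instance, it gives (i). Applied to the unperturbed instance, it puts $x^0$ and $x^*$ within $0.03$ of $\bar x$. Parts (ii) and (iii) follow.
\end{proof}

From now on we work on this event. For nonzero $\lambda\ge0$ define
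\[
x(\lambda)=\frac{\sum_i\lambda_ic_i}{\|\lambda\|_1},\qquad
Q(\lambda,R)=\min_x\frac12\sum_i\lambda_i\big(\|x-c_i\|^2-(R-r_i)^2\big).
\]
The minimum is attained at $x(\lambda)$. For every instance of \eqref{seb}, therefore,
\begin{equation}\label{id}
-Q(\lambda,R^*)=\frac{\|\lambda\|_1}2\|x(\lambda)-x^*\|^2+\frac12\sum_i\lambda_i\big((R^*-r_i)^2-\|x^*-c_i\|^2\big),
\end{equation}
and all terms on the right are nonnegative. The optimality conditions of \eqref{seb} give a vector $\lambda^*$, supported on touching balls, with $x(\lambda^*)=x^*$ and $Q(\lambda^*,R^*)=0$. By Lemma \ref{basic}(ii),
\begin{equation}\label{slope}
0.39\|\lambda\|_1\le-\partial_RQ(\lambda,R)\le1.02\|\lambda\|_1\qquad\text{for }R\in[0.9,1.01].
\end{equation}

Call $\lambda$ \emph{admissible} if $Q(\lambda,0.9)\ge0$. The quadratic $Q(\lambda,\cdot)$ then has exactly one root $R(\lambda)$ in $[0.9,R^*]$. We measure the error of $\lambda$ by $E(\lambda)=R^*-R(\lambda)$. From \eqref{id} and \eqref{slope},
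\begin{equation}\label{dist}
\|x(\lambda)-x^*\|^2\lesssim -Q(\lambda,R^*)/\|\lambda\|_1\lesssim E(\lambda).
\end{equation}

We use two known results.

\begin{lemma}[\cite{KW,RV}]\label{jl}
Let $Z\subset\R^n$ have $O(m)$ elements. There is a random $N\times n$ matrix $\Pi$, with $N=\tO(k)$ and a distribution independent of $Z$, that can be applied to a vector in $\tO(n)$ operations and has the following properties w.h.p.
\begin{enumerate}
\item[(i)] $\frac34\|z\|^2\le\|\Pi z\|^2\le\frac54\|z\|^2$ for every $z$ in the span of any $2K$ elements of $Z$.
\item[(ii)] $\|\Pi z\|_\infty\lesssim\|z\|\sqrt{\Lambda/N}$ for every $z\in Z$.
\end{enumerate}
\end{lemma}
Here $\Pi$ consists of $N$ random rows of a scaled Hadamard matrix with random column signs. We pad $n$ to a power of two, and take all rows if $N$ would exceed $n$. The cited theorems show that $\Pi$ preserves the norms of $e^P$ given vectors when $N=\tO(P)$. Part (i) follows by taking a net in each subspace, so that $P=O(K\ln m)$. Part (ii) is Hoeffding's inequality. We take $Z=\{c_i-x^*,\ c_i^0-x^0,\ e_i:\ i\le m\}$ and assume (i) and (ii) from now on.

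\begin{lemma}[\cite{JZ}]\label{svrg}
Suppose that an average of $W$ convex $\beta$-smooth functions is $1$-strongly convex. Then $O((W+\beta)\ln(2/\zeta))$ gradient evaluations of single functions multiply the expected optimality gap by at most $\zeta\in(0,1)$.
\end{lemma}

\section{Truncated Dual Ascent Algorithm}\label{s3}
The algorithm maintains a sparse admissible vector $\lambda$. Each iteration improves it by maximizing a quadratic model in which the centers are replaced by their sketches.

\subsection{A sketched model and error analysis}
For $x\in\R^n$ and $R\in[0.9,1.01]$ put
\begin{equation}\label{data}
d_i=R-r_i,\quad p_i=\frac{\|x-c_i\|^2-d_i^2}{2d_i},\quad a_i=\frac{c_i-x}{d_i},\quad b_i=\sqrt2\,\Pi a_i,\quad v_i(y)=p_i-b_i^Ty ,
\end{equation}
where $y\in\R^N$. Let $A$ and $B$ have columns $a_i$ and $b_i$.

In this section $\lambda$ is sparse and admissible, $x=x(\lambda)$, $R=R(\lambda)$ and $E=E(\lambda)$. The vector $\bar\nu=(\lambda\circ d)/(\lambda^Td)\in\Sigma$ then satisfies $p^T\bar\nu=0$ and $A\bar\nu=0$. The \emph{model} and the \emph{regularized model} are
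\[
D(\nu)=p^T\nu-\tfrac12\|B\nu\|^2,\qquad q(\nu)=D(\nu)-\tfrac\rho2\|\nu-\bar\nu\|^2,\qquad \nu\in\Sigma .
\]
Since $x$ is a convex combination of centers, Lemma \ref{jl} gives
\begin{equation}\label{flat}
|p_i|\lesssim1,\qquad \|b_i\|\le L,\qquad \|b_i\|_\infty\lesssim\sqrt{\Lambda/N},
\end{equation}
where $L$ is an absolute constant.

\begin{lemma}\label{model}
If $\nu\in\Sigma$ is sparse, then $\|B\nu\|\lesssim\|A\nu\|$ and
\[
D(\nu)+0.24\|A\nu\|^2\le Q(\nu/d,R)\lesssim E .
\]
If moreover $Q(\nu/d,R)\ge0$, then $\nu/d$ is admissible and $R(\nu/d)-R\gtrsim Q(\nu/d,R)$.
\end{lemma}
\begin{proof}
Expanding around $x$ and using $d_i\le1.02$, we get
\begin{equation}\label{exp}
Q(\nu/d,R)=p^T\nu-\frac{\|A\nu\|^2}{2\|\nu/d\|_1}\ge p^T\nu-0.51\|A\nu\|^2 .
\end{equation}
The vector $A\nu$ lies in the span of at most $2K$ of the vectors $c_i-x^*$. Hence $\frac12\|B\nu\|^2$ is between $\frac34\|A\nu\|^2$ and $\frac54\|A\nu\|^2$. The other claims follow from \eqref{slope} and $Q(\nu/d,R^*)\le0$.
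\end{proof}

\subsection{Solving the model problem}
The primal counterpart of $D$ and the associated Lagrangian are
\[
H(y)=\tfrac12\|y\|^2+\max_iv_i(y),\qquad
\mathcal L(y,\nu)=\tfrac12\|y\|^2+\nu^Tv(y)=D(\nu)+\tfrac12\|y-B\nu\|^2 .
\]
An exact evaluation of $v(y)$ costs $mN$ operations, which is too much to pay at every step. Along a short path, estimates are much cheaper.

\begin{lemma}\label{track}
Let $y_0,\dots,y_T$ arrive one at a time, possibly depending on earlier estimates, with $\|y_{t+1}-y_t\|\le h$ and $\ln T\lesssim\Lambda$. Estimates of all $v_i(y_t)$ with error at most $\eta$ can be maintained w.h.p.\ in
\[
\tO\big(mN+T(m+N)+m(hT/\eta)^2\big)\ \text{operations}.
\]
\end{lemma}
\begin{proof}
Compute $v(y_0)$ exactly. For each increment $u=y_{t+1}-y_t$, draw $W=\lceil C\Lambda^2h^2T/\eta^2\rceil$ fresh indices $j$ with probabilities $|u_j|/\|u\|_1$. For each drawn $j$, subtract $\|u\|_1\operatorname{sign}(u_j)(b_i)_j/W$ from the $i$th estimate, for all $i$.

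This term has conditional mean $b_i^Tu/W$. By \eqref{flat}, its absolute value is $\lesssim h\sqrt\Lambda/W$. By Azuma's inequality, all errors are $\lesssim h\Lambda\sqrt{T/W}$ w.h.p., and this is at most $\eta$ when $C$ is large. Each drawn index costs $O(m)$ operations.
\end{proof}

We first solve the model to the level of the noise, using the log-exponential aggregation function.

\begin{lemma}\label{coarse}
In $\tO(m/\mu)$ operations one finds, w.h.p., a point $y^c$ and a sparse $\nu^c\in\Sigma$ with $H(y^c)-D(\nu^c)\le\mu$.
\end{lemma}
\begin{proof}
Let $y^*$ minimize $H$. An epoch starts from a point $y_0$ with $H(y_0)-H(y^*)\le\gamma$. It returns $\bar y$ and $\nu$ with $H(\bar y)-D(\nu)\le\gamma/2$. We start from $y_0=0$ and $\gamma=L^2/2$, and halve $\gamma$ until the required gap is reached.

Let $Y$ be the ball of radius $3\sqrt\gamma$ around $y_0$. Put $T=\lceil C\Lambda/\gamma\rceil$, $\theta=16/T$, $\eta=\gamma/(8\Lambda)$ and
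\[
H_\eta(y)=\tfrac12\|y\|^2+\eta\ln\sum_i\exp(v_i(y)/\eta).
\]
Then $H\le H_\eta\le H+\gamma/8$. Starting from $z_0=y_0$, for $t=1,\dots,T$ set
\[
y_t=(1-\theta)y_{t-1}+\theta z_{t-1},\qquad g_t=y_t-b_{i_t},\qquad z_t=\operatorname{Proj}_Y\big(z_{t-1}-\sqrt{\gamma/T}\,g_t\big),
\]
where $i_t$ is drawn with probability proportional to $\exp(v_i(y_t)/\eta)$. Thus $\|g_t\|\lesssim1$, and $g_t$ has conditional mean $\nabla H_\eta(y_t)$. Let $\bar y$ be the average of $y_1,\dots,y_T$, and let $\nu$ be the empirical distribution of the $i_t$.

W.h.p., $v_{i_t}(y_t)\ge\max_iv_i(y_t)-\gamma/8$ for every $t$. By convexity, for all $u\in Y$,
\[
\mathcal L(u,\nu)\ge H(\bar y)-\frac\gamma8-\frac1T\sum_tg_t^T(y_t-z_{t-1})-\frac1T\sum_tg_t^T(z_{t-1}-u).
\]
The last average is $\lesssim\sqrt{\gamma/T}$, by the regret bound for projected gradient steps. For the other average, note that $y_t-z_{t-1}=\frac{1-\theta}\theta(y_{t-1}-y_t)$. Therefore
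\[
\frac1T\sum_t\nabla H_\eta(y_t)^T(y_t-z_{t-1})\le\frac{1-\theta}{\theta T}\big(H_\eta(y_0)-H_\eta(y_T)\big)\le\frac\gamma8 .
\]
By Azuma's inequality, replacing $\nabla H_\eta(y_t)$ by $g_t$ adds $O(\sqrt{\gamma\Lambda/T})$ w.h.p. Hence $\min_Y\mathcal L(\cdot,\nu)\ge H(\bar y)-\gamma/2$.

Let $u'$ attain this minimum. We have $\|y^*-y_0\|\le\sqrt{2\gamma}$ and $\mathcal L(y^*,\nu)\le H(y^*)\le H(\bar y)$. Strong convexity then gives $\|u'-y^*\|\le\sqrt\gamma$. So $u'$ is interior to $Y$, and the minimum equals $D(\nu)$. The vector $\nu$ is sparse because $T\lesssim\Lambda/\mu$.

To draw $i_t$, use Lemma \ref{track} with $hT\lesssim\sqrt\gamma$ to get estimates $\hat v_i$. Propose $i$ with probability proportional to $\exp(\hat v_i/\eta)$, compute $v_i(y_t)$ exactly, and accept with probability $\exp((v_i(y_t)-\hat v_i)/\eta-1)\ge e^{-2}$. The accepted index has the required law. As $N=\tO(k)$, an epoch costs $\tO(mN+m/\gamma)=\tO(m/\mu)$.
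\end{proof}

To pass below the noise level we truncate. Define the set of nearly active indices
\[
S(y;w)=\{i:\ v_i(y)\ge\max_jv_j(y)-w\}.
\]

\begin{lemma}\label{fine}
There is an absolute constant $C_1$ with the following property. Suppose that $|S(y;C_1\mu)|\le K$ whenever $\|y-y^c\|\le C_1\sqrt\mu$, and let $0<\epsilon_1<1$ with $\ln(1/\epsilon_1)\lesssim\Lambda$. Then one finds, w.h.p., a sparse $\nu\in\Sigma$ with $q(\nu)\ge\max_\Sigma q-\epsilon_1$ in
\[
\tO\big(m/\mu+(m+k^2)/\sqrt\rho\big)\ \text{operations}.
\]
\end{lemma}
\begin{proof}
\emph{The primal problem.} Put $v'(y)=v(y)+\rho\bar\nu$. For $w=(y,\tau)\in\R^{N+1}$ define
\[
\Phi(w)=\tfrac12\|y\|^2+\tau+\frac1{2\rho}\sum_i(v_i'(y)-\tau)_+^2 .
\]
For fixed $y$, the minimizing $\tau(y)$ solves $\sum_i(v_i'(y)-\tau)_+=\rho$, so it is $L$-Lipschitz in $y$. Moreover,
\[
\Phi(y,\tau(y))=\tfrac12\|y\|^2+\max_{\nu\in\Sigma}\big(\nu^Tv'(y)-\tfrac\rho2\|\nu\|^2\big)\in[H(y)-\rho/2,\ H(y)+\rho],
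\]
with maximizer $\nu(y)=(v'(y)-\tau(y))_+/\rho$. Let $w^\circ=(y^\circ,\tau(y^\circ))$ minimize $\Phi$. By the minimax theorem, $\nu(y^\circ)$ maximizes $q$.

Write $\gap(w)=\Phi(w)-\Phi(w^\circ)$. Then $\|y-y^\circ\|^2\le2\gap(w)$, and $\gap(y^c,\tau(y^c))\le3\mu$. Let $V=\max_iv'_i(y)$. The inequality $\Phi(w)\le\Phi(y,V)+\gap(w)$ gives $(V-\tau)_+^2/(2\rho)\le V-\tau+\gap(w)$, and hence $V-\tau\le2\rho+\gap(w)$. Consequently,
\begin{equation}\label{act}
v_i'(y)>\tau\quad\Longrightarrow\quad i\in S\big(y;\,3\rho+\gap(w)\big).
\end{equation}

\emph{One epoch.} Start from $w_0=z_0=(y_0,\tau(y_0))$ with $\gap(w_0)\le\gamma\le3\mu$, and put $\theta=\sqrt\rho$. At step $t$, let $z^+$ minimize
\[
\Psi_t(z)=\Phi\big((1-\theta)w_t+\theta z\big)+\tfrac12\|z-z_t\|^2 ,
\]
and let $w^+=(1-\theta)w_t+\theta z^+$. Consider the potential $P(w,z)=\gap(w)+\frac12\|z-w^\circ\|^2$. Strong convexity gives $\Psi_t(z^+)+\frac12\|z^+-w^\circ\|^2\le\Psi_t(w^\circ)$. With the convexity of $\Phi$, this yields
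\[
P(w^+,z^+)\le P(w_t,z_t)-\theta\gap(w_t).
\]
We compute an approximation $z_{t+1}$ of $z^+$ and set $w_{t+1}=(1-\theta)w_t+\theta z_{t+1}$. We require $P(w_{t+1},z_{t+1})\le P(w^+,z^+)+\theta\gamma/4$.

Initially $P\le(2+L^2)\gamma$. Take $T=\lceil4(2+L^2)/\theta\rceil$ steps and sum the inequalities. The average of $w_0,\dots,w_{T-1}$ then has gap at most $\gamma/2$, and its $y$-component starts the next epoch.

The same sum shows that $P\lesssim\gamma$ throughout, also at each pair $(w^+,z^+)$. Each $w_t$ is a convex combination of $z_0,\dots,z_t$. So all these points lie within $O(\sqrt\mu)$ of $w^\circ$, and
\begin{equation}\label{step}
\|w^+-w_t\|+\|w_{t+1}-w_t\|\lesssim\theta\sqrt\mu\le\mu .
\end{equation}

\emph{Truncation.} By \eqref{act} and \eqref{step}, the nonzero terms of the sum in $\Phi(w^+)$ have indices in $S(y_t;C_2\mu)$, for an absolute constant $C_2$. Apply Lemma \ref{track} with $\eta=\mu$ and $hT\lesssim\sqrt\mu$. Let $S_t$ contain the indices whose estimates are within $(C_2+2)\mu$ of the largest estimate. Then
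\[
S(y_t;C_2\mu)\subseteq S_t\subseteq S\big(y_t;(C_2+4)\mu\big),
\]
so $|S_t|\le K$ if $C_1$ is large enough. Deleting the terms outside $S_t$ does not change the gradient of $\Psi_t$ at $z^+$. The truncated function therefore has the same minimizer.

Since $\theta^2=\rho$, each remaining term is $O(1)$-smooth in $z$. The rest of $\Psi_t$ is $2$-smooth and $1$-strongly convex. The truncated function is thus an average of $|S_t|$ convex functions that are $O(|S_t|)$-smooth. The Lipschitz constant of $P$ near the iterates is polynomial in $m/\rho$, so inverse polynomial accuracy in $z$ is enough. By Lemma \ref{svrg} and Markov's inequality, $z_{t+1}$ is found w.h.p.\ in $\tO(KN)=\tO(k^2)$ operations.

An epoch costs $\tO(m/\mu+(m+k^2)/\sqrt\rho)$, including the exact computation of $\tau(y_0)$. The map $y\mapsto\nu(y)$ is $2Lm/\rho$-Lipschitz into the $\ell_1$ norm, and $q$ is $O(1)$-Lipschitz in that norm. Hence $O(\Lambda)$ epochs give $q(\nu(y))\ge\max q-\epsilon_1$. By \eqref{act}, $\nu(y)$ is sparse.
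\end{proof}

\subsection{The algorithm}
Put $\eta_0=\sigma^2/(15m)$, $\epsilon_0=\min\{\epsilon,\eta_0/5\}$, $\epsilon_1=c\,\epsilon_0^2$ and $J=\lceil C\ln(1/\epsilon_1)\rceil$.

\begin{algorithm}[h]
\caption{Truncated dual ascent}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $\Pi$ and compute all $\Pi c_i$.
\STATE Run the Frank--Wolfe method on $\max_\Sigma Q(\cdot,0.9)$ from a vertex until $\lambda$ is admissible.
\FOR{$j=1,\dots,2J$}
\STATE Form the data \eqref{data} at $x=x(\lambda)$ and $R=R(\lambda)$.
\STATE Compute $(y^c,\nu^c)$ by Lemma \ref{coarse}.
\STATE If $j\le J$, set $\nu=\nu^c$. Otherwise compute $\nu$ by Lemma \ref{fine}.
\STATE If $Q(\nu/d,R)\ge0$, set $\lambda=\nu/d$.
\ENDFOR
\STATE Return $x=x(\lambda)$ and the set $\{i:\ f_i(x)\ge f(x)-\eta_0/2\}$.
\end{algorithmic}
\end{algorithm}

By \eqref{slope}, the maximum in line 2 is at least $0.03$. The objective there is a concave quadratic with curvature constant $O(1)$. Line 2 therefore takes $O(1)$ steps \cite{Cl10} and returns a sparse vector. If a random event in our analysis fails, we stop the algorithm when its operation budget is spent.

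\section{Convergence Analysis}\label{s4}
Two things remain to be shown. The regularized model must capture a constant fraction of the error, and the hypothesis of Lemma \ref{fine} must hold. The first rests on a general fact about convex functions.

\begin{lemma}\label{abp}
Let $\phi:\R^m\to\R$ be convex and $1$-Lipschitz for the maximum norm. Let $\xi\sim N(0,\sigma^2I_m)$, $\beta=\sqrt{2\ln(2m)}$ and $M\ge\beta/\sigma$. With probability at least $1-2\beta/(M\sigma)$, there is a vector $g$ such that
\begin{equation}\label{touch}
\phi(\xi+h)\le\phi(\xi)+g^Th+\tfrac M2\|h\|^2\qquad\text{for all }h\in\R^m .
\end{equation}
\end{lemma}
\begin{proof}
Let $\Gamma$ be the set of points $\xi$ at which \eqref{touch} holds. At such a point, convexity forces $g=\nabla\phi(\xi)$, so $\|g\|_1\le1$. It follows that $\Gamma$ is closed. Define $F(\xi)=\xi-g/M$ on $\Gamma$.

The map $F$ is onto $\R^m$. Indeed, for any $z$, a maximizer $\xi$ of $\phi-\frac M2\|\cdot-z\|^2$ satisfies \eqref{touch} with $g=M(\xi-z)$.

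The map $F$ is also nonexpansive. Take $\xi,\xi'\in\Gamma$ with gradients $g,g'$. At the point $\xi'+(g-g')/M$, bound $\phi$ below by its tangent at $\xi$ and above by \eqref{touch} at $\xi'$. This gives
\[
\phi(\xi)+g^T(\xi'-\xi)+\|g-g'\|^2/(2M)\le\phi(\xi').
\]
Adding the symmetric inequality gives $(g-g')^T(\xi-\xi')\ge\|g-g'\|^2/M$. Hence $\|F(\xi)-F(\xi')\|\le\|\xi-\xi'\|$.

Let $\varphi$ be the density of $\xi$, and put $W=\exp(\|\xi\|_\infty/(M\sigma^2))\ge1$. Since $\|g\|_1\le1$, we have $\varphi(F(\xi))\le W\varphi(\xi)$ on $\Gamma$. The area formula now yields
\[
1\le\int_\Gamma\varphi(F(\xi))\,d\xi\le\mathbb E[W\mathbf 1_\Gamma]\le\mathbb EW-\Pr(\xi\notin\Gamma).
\]
With $t=1/(M\sigma)\le\beta$, Jensen's inequality gives $\mathbb EW\le(2me^{\beta^2/2})^{t/\beta}=e^{t\beta}\le1+2t\beta$.
\end{proof}

\begin{lemma}\label{growth}
Outside an event of probability $\delta/5$, the following hold for every admissible $\lambda$.
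\begin{enumerate}
\item[(i)] Let $d_i^*=R^*-r_i$, and scale $\lambda$ and $\lambda^*$ so that $\lambda^Td^*=(\lambda^*)^Td^*=1$. Then $\rho\|\lambda-\lambda^*\|^2\lesssim E(\lambda)$.
\item[(ii)] If $\lambda$ is sparse, its regularized model satisfies $\max_\Sigma q\gtrsim E(\lambda)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix the reference instance, and let $\phi(\xi)$ be the optimal value of \eqref{seb} for the data \eqref{one}. The objective is jointly convex in $(x,\xi)$, so $\phi$ is convex. It is $1$-Lipschitz for the maximum norm. Lemma \ref{abp} with $M=1/\rho$ gives \eqref{touch} except with probability $\delta/5$. Write $E=E(\lambda)$. Under the scaling in (i), both $\|\lambda\|_1$ and $\|\lambda^*\|_1$ are $\lesssim1$.

(i) Fix $h\in\R^m$ and put $t=\phi(\xi+h)-R^*$, so that $|t|\le\|h\|$. By \eqref{id}, the function $Q$ of the instance $\xi+h$ is nonpositive at $(\lambda,R^*+t)$. The part of $Q$ that involves the centers is convex in them, and its gradient in $c_i$ is $\lambda_i(c_i-x(\lambda))$. The other part is an explicit quadratic. Hence
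\[
0\ge Q(\lambda,R^*)+\sum_i\lambda_i\kappa_i(\lambda)h_i-t-\frac12\sum_i\lambda_i(t-\chi h_i)^2,
\qquad \kappa_i(\lambda)=(c_i-x(\lambda))^Te_i+\chi d_i^* .
\]
Bounding $t$ by \eqref{touch}, we obtain
\[
-Q(\lambda,R^*)\ge(\lambda\circ\kappa(\lambda)-g)^Th-CM\|h\|^2 .
\]
Maximize over $h$ and use \eqref{dist}. The result is $\|\lambda\circ\kappa(\lambda)-g\|^2\lesssim ME$. For $\lambda^*$, whose error is zero, this says that $g=\lambda^*\circ\kappa(\lambda^*)$. Also $|\kappa_i(\lambda)-\kappa_i(\lambda^*)|\lesssim\sqrt E$ by \eqref{dist}. Therefore
\[
\|\kappa(\lambda^*)\circ(\lambda-\lambda^*)\|^2\lesssim ME .
\]
For outer balls, $\kappa_i(\lambda^*)\ge0.2$ by Lemma \ref{basic}. For inner balls, $\lambda_i^*=0$, and by \eqref{id} their weights $\lambda_i$ sum to $O(E)$. This proves (i).

(ii) Let $\hat\nu=(\lambda^*\circ d)/((\lambda^*)^Td)\in\Sigma$. Since $d_i=d_i^*-E\ge0.39$, we have $\|\hat\nu-\bar\nu\|\lesssim\|\lambda-\lambda^*\|+E$. So $\rho\|\hat\nu-\bar\nu\|^2\lesssim E$.

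By \eqref{exp} and \eqref{slope}, $p^T\hat\nu\ge Q(\hat\nu/d,R)\gtrsim E$. Next, $A\hat\nu=\|\hat\nu/d\|_1(x^*-x)$, and $x-x^*$ lies in the span of at most $K$ vectors $c_i-x^*$. So $\|B\hat\nu\|^2\lesssim E$ by Lemma \ref{jl} and \eqref{dist}. As $p^T\bar\nu=0$ and $B\bar\nu=0$,
\[
q\big(\bar\nu+\theta(\hat\nu-\bar\nu)\big)\ge c\theta E-C\theta^2E\qquad(0\le\theta\le1).
\]
A small constant $\theta$ gives (ii).
\end{proof}

We turn to sparsity. The iterates depend on the noise, so the bound must hold at all nearby points at once.

\begin{lemma}\label{count}
Fix a constant $C_3$. For at most $m$ indices $i$, let $V_i(w)=\beta_i+\alpha_i\xi_i+u_i^Tw$. Here $\beta_i$, $\alpha_i$ and $u_i$ are deterministic, with $1/C_3\le\alpha_i\le C_3$ and $\|u_i\|\le C_3$. Outside an event of probability $\delta/5$, the inequality $\|\xi\|_\infty\le3s$ implies the following. For every $w$ with $\|w\|^2\le C_3s$, only $O(\ell^3/\sigma)$ of the numbers $V_i(w)$ lie within $C_3\mu$ of their maximum.
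\end{lemma}
\begin{proof}
We first build a net by the perceptron argument of \cite{Zh}. Given $w$, start from $w'=0$. While $|u_i^T(w-w')|>\mu$ for some $i$, add $\pm(\mu/C_3^2)u_i$ to $w'$, with the sign of $u_i^T(w-w')$. Each step lowers $\|w-w'\|^2$ by at least $\mu^2/C_3^2$, so there are $O(s/\mu^2)$ steps. The final $w'$ belongs to a fixed set of $\exp(O(\ell^3/\sigma))$ vectors, and $|V_i(w)-V_i(w')|\le\mu$ for all $i$.

Round $\max_iV_i(w')$ up to a multiple $t$ of $\mu$. When $\|\xi\|_\infty\le3s$, each $w'$ has only $O(\ell)$ possible values of $t$. Every index to be counted satisfies $V_i(w')\in(t-\omega,t]$, where $\omega=(C_3+3)\mu$.

Now fix $w'$ and $t$. Let $I_i$ be the event that $V_i(w')\in(t-\omega,t]$ and $|\xi_i|\le3s$. On $I_i$, increasing $\xi_i$ by $\omega/\alpha_i$ makes $V_i(w')>t$. Since $s\mu=\sigma^2$, this shift lowers the Gaussian density by at most a constant factor. Thus $\Pr(V_i(w')>t)\ge c\Pr(I_i)$.

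Let $Y_i$ equal $1+c$ on $I_i$, $0$ when $V_i(w')>t$, and $1$ otherwise. The $Y_i$ are independent and $\mathbb EY_i\le1$. Apply Markov's inequality to $\prod_iY_i$. The probability that no $V_i(w')$ exceeds $t$ while at least $W$ of the events $I_i$ occur is at most $(1+c)^{-W}$. A union bound over $(w',t)$ with $W=C\ell^3/\sigma$ completes the proof.
\end{proof}

\begin{lemma}\label{sparse}
Fix a constant $C_4$, and let $c_0$ be small enough in terms of it. Outside an event of probability $\delta/5$, the data \eqref{data} satisfy $|S(y;C_4\mu)|=O(\ell^3/\sigma)$ for all $x$, $R$ and $y$ such that
\[
\|x-x^*\|^2+|R-R^*|+\|y\|^2\le C_4\sigma
\]
and either $y=0$ or $x$ is a convex combination of the centers.
\end{lemma}
\begin{proof}
Let $d_i^0$, $p_i^0$ and $a_i^0$ be the data \eqref{data} of the reference instance at $(x^0,R^0)$. Put $u=x-x^0$. By Lemma \ref{basic}, $\|u\|^2\lesssim s$, and $d_i-d_i^0=R-R^0-\chi\xi_i=O(s)$. Taylor expansion gives
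\[
p_i=p_i^0-(a_i^0)^T(u-\xi_ie_i)+\frac{\|u\|^2}{2d_i^0}-\frac{1+\|a_i^0\|^2}2\,(R-R^0-\chi\xi_i)+O(s^{3/2}).
\]
By Lemma \ref{jl}, the vectors $\Pi a_i^0$ and $\Pi e_i$ have norm $O(1)$. So does $\Pi u$ when $x$ is a convex combination of the centers. In both cases of the lemma, therefore, $(\Pi u)^Ty=O(\sqrt s)$ and
\[
b_i^Ty=\sqrt2\,(\Pi a_i^0)^Ty-\frac{\sqrt2\,(\Pi u)^Ty}{d_i^0}+O(s^{3/2}).
\]
By \eqref{small}, $s^{3/2}\le\mu$. Hence $v_i(y)=p_i^0+\alpha_i\xi_i+u_i^Tw+O(\mu)$, where
\begin{align*}
\alpha_i&=(a_i^0)^Te_i+\tfrac\chi2\big(1+\|a_i^0\|^2\big),\\
u_i&=\big(a_i^0,\ \Pi a_i^0,\ 1/d_i^0,\ 1+\|a_i^0\|^2\big),\\
w&=\big(-u,\ -\sqrt2\,y,\ \tfrac12\|u\|^2+\sqrt2\,(\Pi u)^Ty,\ -\tfrac12(R-R^0)\big).
\end{align*}
We have $\|u_i\|\lesssim1$ and $\|w\|^2\lesssim s$.

In particular, $v_i(y)=p_i^0+O(\sqrt s)$. Inner balls have $p_i^0\le-0.1$, while $\max_ip_i^0=0$. So no inner ball belongs to $S(y;C_4\mu)$. For outer balls, $0.19\le\alpha_i\lesssim1$ by Lemma \ref{basic}.

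The quantities $p_i^0$, $\alpha_i$ and $u_i$ depend only on $\Pi$ and the reference instance, which are independent of $\xi$. Condition on these two. If they violate the bounds just stated, then the event of Lemma \ref{basic} or of Lemma \ref{jl} has already failed. Otherwise apply Lemma \ref{count} to the outer balls.
\end{proof}

The last lemma is a standard gap argument of smoothed analysis; compare \cite{BV}.

\begin{lemma}\label{slack}
Outside an event of probability $\delta/5$, every ball that does not touch satisfies $f_i(x^*)<R^*-\eta_0$.
\end{lemma}
\begin{proof}
Suppose that $R^*-\eta_0\le f_i(x^*)<R^*$. Then ball $i$ is outer, and $(x^*,R^*)$ is the solution $(x',R')$ of the problem without ball $i$. That solution does not depend on $\xi_i$.

Condition on everything except $\xi_i$. The function $\xi_i\mapsto f_i(x')$ is convex. By Lemma \ref{basic}, its derivative at the actual value of $\xi_i$ is at least $0.19$. The values of $\xi_i$ with such a derivative and with $f_i(x')\in[R'-\eta_0,R')$ lie in an interval of length at most $6\eta_0$. Summing over $i$, the probability is at most $6m\eta_0/(\sqrt{2\pi}\,\sigma)\le\delta/5$.
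\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let an instance with optimal radius $1$ and radii in $[0,1/2]$ be perturbed according to Model R or Model C, and assume \eqref{small}. With probability at least $1-\delta$ over the noise and its own random choices, Algorithm \ref{alg} returns a point $x$ with $\|x-x^*\|\le\epsilon$, together with the exact set of touching balls. It uses
\[
\tO\big(mn+m/\sigma+\min\{m,1/\sigma\}^2/\sqrt{\delta\sigma}\big)
\]
operations. For constant $\delta$, this is $\tO(mn+\sigma^{-5/2})$ if $\sigma\ge1/n$. It is $\tO(mn)$ if $\sigma\ge n^{-2/3}$, or if $m\ge n$ and $\sigma\ge n^{-4/5}$.
\end{theorem}
\begin{proof}
Lemmas \ref{basic}, \ref{growth}, \ref{sparse} and \ref{slack} exclude events of total probability at most $4\delta/5$. The polynomially many w.h.p.\ events fail with total probability at most $\delta/5$. Assume that nothing fails. The vector $\lambda$ then stays sparse and admissible, and by Lemma \ref{model} its error $E$ never increases.

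Suppose that an iteration finds a sparse $\nu$ with $D(\nu)\ge\max q-\eta$. By Lemmas \ref{model} and \ref{growth}, $Q(\nu/d,R)\ge cE-\eta$. Whether or not line 7 accepts $\nu$, the new error satisfies
\begin{equation}\label{rec}
E^+\le(1-c')E+C\eta
\end{equation}
for an absolute constant $c'>0$. In the first $J$ iterations, $D(\nu^c)\ge\max D-\mu\ge\max q-\mu$. So $E\lesssim\mu$ after them.

Consider a later iteration. By \eqref{dist}, $\|x-x^*\|^2\lesssim\mu$. Since $D(\nu^c)\ge D(\bar\nu)-\mu=-\mu$, Lemma \ref{model} gives $\|B\nu^c\|^2\lesssim\|A\nu^c\|^2\lesssim\mu$. Also,
\[
\tfrac12\|y^c-B\nu^c\|^2=\mathcal L(y^c,\nu^c)-D(\nu^c)\le\mu .
\]
Thus $\|y^c\|^2\lesssim\mu$. The constants so far do not depend on $C_4$. Lemma \ref{sparse} with a large enough $C_4$ therefore verifies the hypothesis of Lemma \re{}f{fine}, and \eqref{rec} holds with $\eta=\epsilon_1$.

After $J$ further iterations, $E\lesssim\epsilon_1$. By \eqref{dist}, $\|x-x^*\|\le\epsilon_0$. A touching ball now has $f_i(x)\ge f(x)-2\eta_0/5$. By Lemma \ref{slack}, any other ball has $f_i(x)<f(x)-4\eta_0/5$. So the returned set is correct.

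Lines 1 and 2 cost $\tO(mn)$. Each of the $O(\Lambda)$ iterations spends $\tO(mn+mN)$ on forming and test the model. By Lemmas \ref{coarse} and \ref{fine}, it spends $\tO(m/\mu+(m+k^2)/\sqrt\rho)$ on solving it. Since $\delta\ge\sigma$, we have $m/\sqrt\rho=\tO(m/\sigma)$, and the general bound follows. The special cases follow from $k^2/\sqrt\sigma\le\min\{\sigma^{-5/2},\,m\sigma^{-3/2}\}$.
\end{proof}

\section{Consequences for the Truncation Rule}\label{s5}
Lemma \ref{sparse} also bounds the set retained in \cite{LDYL}. With smoothing parameter $\mu'$ and weight threshold $\epsilon'$, that method keeps only balls with
\[
f_i(x)\ge f(x)-\mu'\big(1+\ln(1/\epsilon')\big).
\]
Suppose that $\mu'(1+\ln(1/\epsilon'))\le\mu$ and $f(x)\le R^*+\sigma$. After shifting the radii to be nonnegative, \eqref{pg} gives $\|x-x^*\|^2\lesssim\sigma$. Take $R=f(x)$ and $y=0$ in \eqref{data}. Then $\max_ip_i=0$ and $p_i\ge f_i(x)-f(x)$, so all retained balls belong to $S(0;\mu)$. Under the assumptions of Theorem \ref{main}, with probability at least $1-\delta$, the rule therefore keeps $O(\ell^3/\sigma)$ balls at every such point.

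In Model R, the order $1/\sigma$ is correct up to logarithms. Let the centers be $m\le n$ standard unit vectors and let $\bar r_i=0$; rescaling to optimal radius $1$ affects only constants. Suppose that ball $i$ does not touch. Then $x_i^*=0$, while some touching ball $j$ has $x_j^*\ge1/m$. Hence
\[
\xi_j-\xi_i>\|x^*-c_i\|-\|x^*-c_j\|\ge\frac1{\sqrt2\,m}.
\]
This is impossible when $\|\xi\|_\infty\le3s$ and $m\le1/(12s)$. In that case all $m$ balls touch.

\section{Conclusions}\label{s6}
For instances whose radii are at most half the optimal radius, small Gaussian noise of standard deviation at least $n^{-2/3}$ makes a high-accuracy solution of the SEB problem nearly as cheap as reading the input. The noise supplies the approximate sparsity observed in \cite{LDYL}. It also makes the dual problem well conditioned, so the smoothing parameter need not tend to zero with the target accuracy.

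The result is a smoothed bound for Algorithm \ref{alg}. It is not a worst-case bound, and it does not give a rate for the Newton-CG iteration of \cite{LDYL}. We have not implemented the algorithm, and we do not know whether the exponent $5/2$ is optimal. Lemmas \ref{abp} and \ref{count} use nothing specific to balls and may be useful for other finite minimax problems.

\end{document}
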